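# Embedding Corecursive Algebras in Ranking Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *corecursive algebra* is one in which every coalgebra has exactly one solution. Urabe, Hara and Hasuo base their proof method for liveness on *ranking domains*. These are corecursive algebras on complete lattices, where unique solvability means that a least and a greatest fixed point coincide. We ask whether this coincidence accounts for *all* corecursive algebras. For set functors that preserve weak pullbacks it does: the subalgebras of ranking domains are exactly the algebras in which every coalgebra has at most one solution. Among set functors that preserve intersections, the embeddability of all corecursive algebras, for every set of state labels, is equivalent to preservation of weak pullbacks. For arbitrary set functors we characterize corecursiveness by means of the final sequence. We also show that an algebra with an infinite carrier $R$ need only be tested on coalgebras with at most $2^{|R|}$ states, a bound that is optimal for countable $R$.

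## I. Introduction

### A. Backgrounds

*1) Corecursive Algebras:* A coalgebra $c\colon X\to FX$ can be read as a system of equations with one unknown for each state. A *solution* in an algebra $r\colon FR\to R$ is a function $h\colon X\to R$ with $h=r\circ Fh\circ c$. The algebra is *corecursive* [2] if every coalgebra has exactly one solution.

There are several familiar reasons for an algebra to be corecursive. Its operations may be contractions of a bounded complete metric space. They may produce a piece of output before consuming their input, as in the stages $F^{\mathfrak a}1$ of the final sequence [3]. Or they may count down in a well-ordered set, as ranking functions do.

*2) Ranking Domains:* Urabe, Hara and Hasuo [1] use corecursive algebras to prove least fixed-point properties. Their *ranking domains* are carried by complete lattices and have monotone operations. Solutions then exist by the Knaster–Tarski theorem, and corecursiveness says that the least solution equals the greatest. This is why a post-fixed point, which can be checked locally, may serve as a certificate for a least fixed point.

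The definition of corecursive algebra mentions no order, and it is unclear where one should come from. In the appendix of [1] it is proposed to obtain new ranking domains from final sequences, and finding a general order for them is left open. This suggests a converse question.

> *Is every corecursive algebra contained in a ranking domain?*

A positive answer would mean that every definition by corecursion is a coincidence of a least and a greatest fixed point, whatever its original justification.

### B. Contributions

*1) The Embedding Theorem:* Let $F$ be a set functor that preserves weak pullbacks, as do the functors for games and probabilistic systems in [1]. We prove that an $F$-algebra embeds in a ranking domain if and only if every coalgebra has at most one solution in it (Thm. III.10, Cor. III.11). Neither accessibility of $F$ nor a final coalgebra is needed.

The ranking domain serves the liveness property "a wrong value is eventually refuted." If the given algebra is corecursive, the ranking domain is complete, and the original solutions become its optimal ranking arrows. The carrier must be enlarged in general: for games, no stage $F^{\mathfrak a}1$ with $\mathfrak a\ge2$ admits a suitable order (Prop. III.2).

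*2) The Role of Weak Pullbacks:* For functors that preserve intersections, the hypothesis is exactly the right one. Such a functor $F$ preserves weak pullbacks if and only if, for every set $C$ of state labels, every corecursive algebra for $F(-)\times C$ embeds in a ranking domain (Thm. IV.1). The main counterexample is a contraction on a cube, so its corecursiveness follows from Banach's theorem but from no coincidence of fixed points in a lattice extension.

*3) Arbitrary Set Functors:* Two structural results hold for every set functor.

- An algebra is corecursive if and only if a canonical relation between $F^{\mathfrak a}1$ and its carrier is a function for some ordinal $\mathfrak a$ (Thm. V.2). Hence every corecursive algebra receives a homomorphism from a stage of the final sequence, even if that sequence never converges.
- For an infinite carrier $R$, it suffices to check coalgebras with at most $2^{|R|}$ states (Thm. V.4). This is optimal for countable $R$, and for every infinite size under the generalized continuum hypothesis (Prop. V.5).

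### C. Organization of this Paper

Definitions and earlier work are collected in §II. In §III we prove the embedding theorem, illustrating each step on a running example. Its converse is the subject of §IV, and arbitrary functors are treated in §V. Open questions are listed in §VI. The longer proofs for §IV and §V are in the appendix.

## II. Preliminaries

We work in ZFC, and $F$ always denotes a functor $\mathbf{Sets}\to\mathbf{Sets}$. The letters $\mathfrak a,\mathfrak b,\dots$ denote ordinals. We identify a relation $E\subseteq X\times Y$ with the function $E\colon X\to\mathcal PY$, and write $E[U]=\bigcup_{x\in U}E(x)$. The diagonal relation is $\Delta$. An intersection of no subsets is the whole set.

### A. Set Functors and Relations

**Definition II.1** (relation lifting, [8]). For $E\subseteq X\times Y$ with projections $\pi_1,\pi_2$, let
$$\overline FE=\{(F\pi_1(w),F\pi_2(w))\mid w\in FE\}.$$
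We call $w$ a *witness* of the corresponding pair.

Functoriality gives the following.

- **(L1)** If $f\times g$ maps $E$ into $E'$, then $Ff\times Fg$ maps $\overline FE$ into $\overline FE'$. In particular $\overline F$ is monotone.
- **(L2)** $\overline F$ sends the graph of $f$ to the graph of $Ff$.
- **(L3)** If $(f(x),g(x))\in E$ for all $x\in X$, then $(Ff(v),Fg(v))\in\overline FE$ for all $v\in FX$.

**Definition II.2** (preservation properties).

1. $F$ *preserves weak pullbacks* if, for all $f_i\colon A_i\to Z$ and $u_i\in FA_i$ ($i=0,1$), the equality $Ff_0(u_0)=Ff_1(u_1)$ implies $(u_0,u_1)\in\overline F\{(a,b)\mid f_0(a)=f_1(b)\}$.
2. $F$ *preserves intersections* if it preserves wide pullbacks of injections. We then regard $FB$ as a subset of $FX$ for $B\subseteq X$. For each $v\in FX$ there is a least $B$ with $v\in FB$, denoted by $\operatorname{supp}v$.
3. Such an $F$ *preserves inverse images* if $Ff(v)\in FB$ implies $v\in F(f^{-1}B)$. In this case $\operatorname{supp}Ff(v)=f[\operatorname{supp}v]$.

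Polynomial functors have all three properties. So do the functors $F_{\mathsf g}=\mathcal P^2(-)\times\{0,1\}$ for games and $F_{\mathsf p}=\mathcal D(-)\times\{0,1\}$ for probabilistic systems. Every finitary functor preserves intersections once its value at $\emptyset$ is adjusted (cf. [9]).

### B. Corecursive Algebras and Ranking Domains

**Definition II.3** (solutions). For $c\colon X\to FX$ and $r\colon FR\to R$, let $\Phi_{c,r}(h)=r\circ Fh\circ c$. A *solution* of $c$ in $r$ is a fixed point of $\Phi_{c,r}$. The algebra $r$ is *corecursive* if every $c$ has exactly one solution, written $(\!|c|\!)_r$. We call $r$ *semi-corecursive* if every $c$ has at most one.

Algebra homomorphisms send solutions to solutions. An *embedding* is an injective algebra homomorphism. Thus an algebra that embeds in a corecursive one is semi-corecursive.

An algebra $\ell\colon FL\to L$ on a poset is *monotone* if every $\Phi_{c,\ell}$ is monotone for the pointwise order. Equivalently, $g\sqsubseteq g'$ implies $\ell\circ Fg\sqsubseteq\ell\circ Fg'$, as one sees by taking $c$ constant.

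**Definition II.4** (ranking domain, [1]). Let $\sigma\colon F\Omega\to\Omega$ be a monotone algebra on a complete lattice, called a *modality*. The least fixed point of $\Phi_{c,\sigma}$ is written $[\![\mu\sigma]\!]_c$. A *ranking domain* for $\sigma$ is a triple $(\ell\colon FL\to L,\ q\colon L\to\Omega,\ \sqsubseteq)$ such that:

1. $q\circ\ell\sqsubseteq\sigma\circ Fq$;
2. $(L,\sqsubseteq)$ is a complete lattice and $\ell$ is monotone;
3. $q$ preserves all joins;
4. $\ell$ is corecursive.

It is *complete* if $q\circ(\!|c|\!)_\ell=[\![\mu\sigma]\!]_c$ for every $c$.

A *ranking arrow* is a function $b$ with $b\sqsubseteq\Phi_{c,\ell}(b)$. The soundness theorem of [1] states that then $q\circ b\sqsubseteq[\![\mu\sigma]\!]_c$. The greatest, or *optimal*, ranking arrow is $(\!|c|\!)_\ell$. We say that $r$ *embeds in a ranking domain* if it embeds in such an $\ell$, for some modality.

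**Definition II.5** (final sequence). Let $F^01=1$ and $F^{\mathfrak a+1}1=F(F^{\mathfrak a}1)$, and take limits at limit ordinals. The connecting maps $p^{\mathfrak a}_{\mathfrak b}\colon F^{\mathfrak a}1\to F^{\mathfrak b}1$ satisfy $p^{\mathfrak a+1}_{\mathfrak b+1}=Fp^{\mathfrak a}_{\mathfrak b}$. A coalgebra $c$ induces a cone $c_{\mathfrak a}\colon X\to F^{\mathfrak a}1$ with $c_{\mathfrak a+1}=Fc_{\mathfrak a}\circ c$.

Each algebra $p^{\mathfrak a+1}_{\mathfrak a}$ is corecursive [3, §2], and $c_{\mathfrak a}$ is the solution of $c$ in it.

**Remark II.6.** The duals of corecursive algebras are well understood. For set functors preserving inverse images, recursive coalgebras are the well-founded ones [5], [6]. Capretta, Uustalu and Vene [2] dualized well-foundedness to a bisimilarity principle for algebras, and found that it is not equivalent to corecursiveness. The idea of bisimilarity on an algebra, which underlies Lem. III.4, is theirs.

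Limits of corecursive algebras and free corecursive algebras are studied in [3]. A final coalgebra, when it exists, is the initial corecursive algebra [2], [3]. Thm. V.2 provides a substitute when it does not.

The closest construction to ours is that of Noquez and Moss [4]. For functors $N\times(-)$ they turn a pointed algebra into a corecursive algebra of streams of approximations. In their real-valued examples, a limit homomorphism leads from these streams back to the (extended) original algebra. Our ranking domain also stores approximations, but the homomorphism goes in the opposite direction and is injective. The question itself is in the spirit of Bessaga's converse to Banach's theorem [7]. We know of no earlier order-theoretic representation of corecursive algebras.

## III. Corecursive Algebras inside Ranking Domains

### A. Running Example: Reflected Binary Expansions

**Example III.1.** Let $FX=X\times\{0,1\}$ and $R=[0,1]$, with
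$$r(a,0)=a/2,\qquad r(a,1)=1-a/2.$$
Every $\Phi_{c,r}$ is a contraction for the supremum metric, so $r$ is corecursive. A state emits a stream of bits, and its value is the real number with that reflected binary expansion. The algebra is not monotone for the usual order.

One might hope to find a better order on the same carrier. This fails already for the final sequence of the game functor.

**Proposition III.2.** *Let $\mathfrak a\ge2$. No complete lattice order on $F_{\mathsf g}^{\mathfrak a}1$ makes the algebra $p^{\mathfrak a+1}_{\mathfrak a}$ monotone.*

*Proof.* Suppose there is one, and let $t\in F_{\mathsf g}^{\mathfrak a}1$. The functions $(\bot,\bot,\top)\sqsubseteq(\bot,t,\top)\sqsubseteq(\bot,\top,\top)$ on a three-element set show that the algebra takes the same value on $(\{\{\bot,t,\top\}\},0)$ and $(\{\{\bot,\top\}\},0)$.

Apply $p^{\mathfrak a}_2$. Since $p^{\mathfrak a+1}_2=F_{\mathsf g}p^{\mathfrak a}_1$, we get $p^{\mathfrak a}_1(t)\in\{p^{\mathfrak a}_1(\bot),p^{\mathfrak a}_1(\top)\}$. But $p^{\mathfrak a}_1$ is onto the eight-element set $F_{\mathsf g}1$, because each element of that set defines a one-state coalgebra. ∎

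### B. Uniqueness of Solutions, by Ordinals

Fix an algebra $r\colon FR\to R$. We first measure how long two values can be mistaken for each other.

**Definition III.3** ($E_{\mathfrak a}$ and $\mathfrak d$). For $E\subseteq R\times R$ let
$$\Theta(E)=\{(r(u),r(u'))\mid(u,u')\in\overline FE\},\qquad E_{\mathfrak a}=\bigcap_{\mathfrak b<\mathfrak a}\Theta(E_{\mathfrak b}).$$
The sequence decreases, and $E_{\mathfrak a+1}=\Theta(E_{\mathfrak a})$ because $\Theta$ is monotone. Let $\mathfrak d$ be the least nonzero ordinal with $E_{\mathfrak d}=E_{\mathfrak d+1}$.

If $R$ is infinite then $|\mathfrak d|\le|R|$.

**Lemma III.4.** *For any $F$, the following are equivalent: (i) $r$ is semi-corecursive; (ii) every coalgebra with at most $|R|^2$ states has at most one solution; (iii) $E_{\mathfrak d}\subseteq\Delta$.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). Since $E_{\mathfrak d}=\Theta(E_{\mathfrak d})$, for each $(a,a')\in E_{\mathfrak d}$ we can choose $w\in FE_{\mathfrak d}$ with $r(F\pi_1(w))=a$ and $r(F\pi_2(w))=a'$. This makes $E_{\mathfrak d}$ a coalgebra of which both projections are solutions. Hence (iii) holds.

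Assume (iii), and let $h,h'$ be solutions of one coalgebra. By (L3) and induction on $\mathfrak a$, we have $(h(x),h'(x))\in E_{\mathfrak a}$ for all $x$ and $\mathfrak a$. Hence $h=h'$. ∎

### C. A Modality for Refuting Values

In the rest of §III we assume that $F$ preserves weak pullbacks. Our truth values are sets of candidate values, and a smaller set means that more has been proved.

**Definition III.5** ($\sigma_r$). Let $\Omega=\mathcal PR$, ordered by $U\sqsubseteq V\iff U\supseteq V$. With ${\ni}\subseteq\Omega\times R$ the membership relation, define $\sigma_r\colon F\Omega\to\Omega$ by
$$\sigma_r(w)=\{r(u)\mid(w,u)\in\overline F({\ni})\}.$$

**Lemma III.6.** *For $S\colon X\to\Omega$ and $v\in FX$,*
$$\sigma_r(FS(v))=\{r(u)\mid(v,u)\in\overline FS\}.\tag{1}$$
*Consequently $\sigma_r$ is monotone.*

*Proof.* The relation $S\subseteq X\times R$ is the pullback of the function $S\colon X\to\Omega$ and the projection ${\ni}\to\Omega$. So "$\subseteq$" follows from preservation of weak pullbacks, and "$\supseteq$" from (L1). The right-hand side is monotone in $S$. ∎

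For a coalgebra $c$ we write $\Psi=\Phi_{c,\sigma_r}$. With set operations understood pointwise, let
$$S_{\mathfrak a}=\bigcap_{\mathfrak b<\mathfrak a}\Psi(S_{\mathfrak b}).\tag{2}$$
These functions approximate $[\![\mu\sigma_r]\!]_c$. The least $\mathfrak a$ with $a\notin S_{\mathfrak a}(x)$ plays the part of a ranking function: it is the time needed to refute that $x$ has value $a$.

**Example III.7.** In Example III.1, $E_n$ consists of the pairs that lie in a common closed dyadic interval of length $2^{-n}$. Hence $\mathfrak d=\omega$ and $E_\omega=\Delta$. The set $S_n(x)$ is the dyadic interval determined by the first $n$ bits emitted from $x$.

### D. The Ranking Domain and the Embedding Theorem

Recursion (2) has only one solution, so sequences of candidate sets form a corecursive algebra. However, different computations of one value leave different sequences behind. To obtain an embedding we add a correction: once a value $a$ is known, the $\mathfrak a$-th candidate set is enlarged to contain $E_{\mathfrak a}(a)$. The correction makes early components depend on the last one, so corecursiveness has to be proved anew.

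**Definition III.8** ($\ell$, $q$ and $e$). Let $\mathfrak z=\mathfrak d\cdot\omega$. Let $L=\Omega^{\mathfrak z+1}$, with the pointwise order and projections $\pi_{\mathfrak a}$ for $\mathfrak a\le\mathfrak z$. For $w\in FL$ put $w_{\mathfrak a}=\sigma_r(F\pi_{\mathfrak a}(w))$. Define $\ell\colon FL\to L$ by
$$\begin{aligned}
\ell(w)_{\mathfrak z}&=\Big(\bigcap_{\mathfrak b<\mathfrak z}w_{\mathfrak b}\Big)\cup w_{\mathfrak z},\\
\ell(w)_{\mathfrak a}&=\Big(\bigcap_{\mathfrak b<\mathfrak a}w_{\mathfrak b}\Big)\cup E_{\mathfrak a}[\ell(w)_{\mathfrak z}]\qquad(\mathfrak a<\mathfrak z).
\end{aligned}$$
Let $q=\pi_{\mathfrak z}$. Define $e\colon R\to L$ by $e(a)_{\mathfrak z}=\{a\}$ and $e(a)_{\mathfrak a}=E_{\mathfrak a}(a)$ for $\mathfrak a<\mathfrak z$.

**Example III.9.** In Example III.1 we have $r(1,0)=r(1,1)=\frac12$. Without the correction, component $1$ of $\ell(e(1),i)$ would be $[0,\frac12]$ for $i=0$ and $[\frac12,1]$ for $i=1$. The correction turns both into $E_1(\frac12)=[0,1]$.

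**Theorem III.10** (embedding). *Let $F$ preserve weak pullbacks and let $r$ be semi-corecursive. Then $(\ell,q,\sqsubseteq)$ is a ranking domain for $\sigma_r$, and $e$ embeds $r$ in $\ell$. If $r$ is corecursive, then this ranking domain is complete, and for every coalgebra $c$ and state $x$,*
$$(\!|c|\!)_\ell=e\circ(\!|c|\!)_r,\qquad[\![\mu\sigma_r]\!]_c(x)=\{(\!|c|\!)_r(x)\}.$$

*Proof.* By Lem. III.4, $E_{\mathfrak a}\subseteq\Delta$ whenever $\mathfrak a\ge\mathfrak d$.

*The map $e$ is an embedding.* It is injective because of its last component. Let $u\in FR$, $a=r(u)$ and $w=Fe(u)$. By (1) and (L2), $w_{\mathfrak z}=\{a\}$. For $\mathfrak b<\mathfrak z$, (1) gives
$$w_{\mathfrak b}=\{r(u')\mid(u,u')\in\overline FE_{\mathfrak b}\}\subseteq\Theta(E_{\mathfrak b})(a).$$
Therefore $\bigcap_{\mathfrak b<\mathfrak a}w_{\mathfrak b}\subseteq E_{\mathfrak a}(a)$ for all $\mathfrak a\le\mathfrak z$. Since $E_{\mathfrak z}(a)\subseteq\{a\}$, we obtain $\ell(w)_{\mathfrak z}=\{a\}$. It follows that $\ell(w)_{\mathfrak a}=E_{\mathfrak a}(a)$ for $\mathfrak a<\mathfrak z$. Thus $\ell\circ Fe=e\circ r$.

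*Cond. 1–3 of Def. II.4.* We have $q(\ell(w))\supseteq w_{\mathfrak z}=\sigma_r(Fq(w))$, which is Cond. 1. The lattice $L$ is complete. The algebra $\ell$ is built from the monotone $\sigma_r$ by unions, intersections and relational images, so Cond. 2 holds. A projection preserves joins, which is Cond. 3.

*Cond. 4.* Every coalgebra $c$ has a solution $T$ in $\ell$ by the Knaster–Tarski theorem. The components $T_{\mathfrak a}=\pi_{\mathfrak a}\circ T$ of any solution satisfy
$$T_{\mathfrak z}=\Big(\bigcap_{\mathfrak b<\mathfrak z}\Psi(T_{\mathfrak b})\Big)\cup\Psi(T_{\mathfrak z}),\tag{3}$$
$$T_{\mathfrak a}=\Big(\bigcap_{\mathfrak b<\mathfrak a}\Psi(T_{\mathfrak b})\Big)\cup E_{\mathfrak a}[T_{\mathfrak z}]\qquad(\mathfrak a<\mathfrak z).\tag{4}$$
Given $T_{\mathfrak z}$, equation (4) determines the other components by recursion. So uniqueness follows once we show $T_{\mathfrak z}=S_{\mathfrak z}$.

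Comparing (2) with (3) and (4), induction gives $S_{\mathfrak a}\subseteq T_{\mathfrak a}$ for all $\mathfrak a\le\mathfrak z$.

For the other inclusion we discard the first $\mathfrak d$ components. If $\mathfrak a<\mathfrak z$ then $\mathfrak d+\mathfrak a<\mathfrak z$, so we may put $U_{\mathfrak a}=T_{\mathfrak d+\mathfrak a}\cup T_{\mathfrak z}$. By (3), for every $\mathfrak b<\mathfrak z$,
$$T_{\mathfrak z}\subseteq\Psi(T_{\mathfrak d+\mathfrak b})\cup\Psi(T_{\mathfrak z})\subseteq\Psi(U_{\mathfrak b}).\tag{5}$$
Let $\mathfrak b<\mathfrak a<\mathfrak z$. By (4), the inclusion $E_{\mathfrak d+\mathfrak a}\subseteq\Delta$, and (5),
$$T_{\mathfrak d+\mathfrak a}\subseteq\Psi(T_{\mathfrak d+\mathfrak b})\cup T_{\mathfrak z}\subseteq\Psi(U_{\mathfrak b}).$$
Hence $U_{\mathfrak a}\subseteq\bigcap_{\mathfrak b<\mathfrak a}\Psi(U_{\mathfrak b})$, and induction gives $U_{\mathfrak a}\subseteq S_{\mathfrak a}$ for all $\mathfrak a<\mathfrak z$. Using (5) once more,
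$$T_{\mathfrak z}\subseteq\bigcap_{\mathfrak b<\mathfrak z}\Psi(S_{\mathfrak b})=S_{\mathfrak z}.$$

*Completeness.* Let $r$ be corecursive and $h=(\!|c|\!)_r$. Since $e$ is a homomorphism, $(\!|c|\!)_\ell=e\circ h$. Thus $S_{\mathfrak z}=q\circ e\circ h$ is the function $x\mapsto\{h(x)\}$. It is a fixed point of $\Psi$ by (1) and (L2). By induction, every fixed point of $\Psi$ is contained in every $S_{\mathfrak a}$. Hence $S_{\mathfrak z}$ is the least fixed point for $\sqsubseteq$. ∎

**Corollary III.11.** *Let $F$ preserve weak pullbacks. For an $F$-algebra $r$, the following are equivalent:*

1. *$r$ is semi-corecursive;*
2. *$r$ embeds in a corecursive algebra;*
3. *$r$ embeds in a ranking domain.*

*If $R$ is infinite, the ranking domain can be taken to be a powerset lattice of size $2^{|R|}$.*

*Proof.* The implications 3 ⇒ 2 ⇒ 1 are immediate, and 1 ⇒ 3 is Thm. III.10. The lattice $L$ is isomorphic to $\mathcal P(R\times(\mathfrak z+1))$, and $|\mathfrak z|\le|R|$ for infinite $R$. ∎

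In particular every $F_{\mathsf g}^{\mathfrak a}1$ lies inside a complete ranking domain, in spite of Prop. III.2.

## IV. Necessity of Weak Pullback Preservation

The hypothesis on $F$ was used only in Lem. III.6. We now show that, for functors preserving intersections, no other construction can avoid it.

**Theorem IV.1.** *Let $F$ preserve intersections. The following are equivalent:*

1. *$F$ preserves weak pullbacks;*
2. *for every set $C$, every corecursive algebra for $F(-)\times C$ embeds in a ranking domain.*

*If $F$ is finitary, it suffices to consider finite $C$ in item 2.*

If $F$ preserves weak pullbacks then so does $F(-)\times C$, so 1 ⇒ 2 follows from Thm. III.10. The converse is the conjunction of Props. IV.3 and IV.4 below.

### A. An Obstruction to Embeddings

Let $c\colon X\to FX$ and $S\colon X\to\mathcal PR$. We call $S$ *self-supporting* for $c$ if the following holds in every monotone algebra $\ell$ on a complete lattice that has $r$ as a subalgebra: the function $s(x)=\bigsqcup S(x)$ satisfies $s\sqsubseteq\Phi_{c,\ell}(s)$.

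**Lemma IV.2.** *If $S$ is self-supporting and some $S(x)$ has at least two elements, then $r$ embeds in no ranking domain.*

*Proof.* Suppose $r$ is a subalgebra of a ranking domain $\ell$, and let $h=(\!|c|\!)_\ell$. As $h$ is the greatest fixed point of $\Phi_{c,\ell}$, we have $s\sqsubseteq h$. So $a\sqsubseteq h(x)$ for all $a\in S(x)$. The algebra $\ell$ is also monotone for the opposite order, and the same argument gives $a\sqsupseteq h(x)$. Hence $S(x)\subseteq\{h(x)\}$. ∎

### B. Functors That Do Not Preserve Inverse Images

An example is the functor of finitely supported real weights, where weights of opposite signs can cancel.

**Proposition IV.3.** *Let $F$ preserve intersections but not inverse images. Then some corecursive $F$-algebra embeds in no ranking domain.*

*Proof.* Take $f\colon A\to Z$, $B\subseteq Z$ and $u\in FA$ with $Ff(u)\in FB$ and $u\notin FP$, where $P=f^{-1}B$. We may assume $|P|\ge2$. Indeed, adding two fresh points to each of $A$, $B$ and $Z$ retains $u\notin FP$, by preservation of intersections.

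Let $R=P+(A\setminus P)\times P$. For $p\in P$, let $\iota_p\colon A\to R$ fix $P$ and send $a\notin P$ to $(a,p)$. Put $u_p=F\iota_p(u)$. Since $\iota_p$ is injective, $u_p\notin FP$. The $u_p$ are pairwise distinct, because the images of two different maps $\iota_p$ intersect in $P$.

Fix $p_0\in P$. Define $r(u_p)=p$, and $r(v)=p_0$ for all other $v$. Any solution $h$ takes values in $P$, so $Fh$ takes values in $FP$, and $h$ is constantly $p_0$. That constant function is a solution. Thus $r$ is corecursive.

Consider the one-state coalgebra given by $F!(u)\in F1$. We show that $P$ is self-supporting for it. In a monotone extension $\ell$, let $s=\bigsqcup P$, and let $k\colon Z\to L$ be $s$ on $B$ and $\top$ elsewhere. Then $\iota_p\sqsubseteq k\circ f$, so
$$p=\ell(F\iota_p(u))\sqsubseteq\ell(Fk(Ff(u)))=\ell(F\mathrm{const}_s(u)).$$
The last equality holds because $Ff(u)\in FB$. Take the join over $p$ and apply Lem. IV.2. ∎

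### C. Functors That Preserve Inverse Images

The remaining case includes the Aczel–Mendler functor [10] of triples with at most two distinct entries.

**Proposition IV.4.** *Let $F$ preserve intersections and inverse images, but not weak pullbacks. Then there are a set $C$, a product $R$ of closed real intervals that is bounded in the supremum metric, and an algebra $r\colon FR\times C\to R$ such that:*

1. *every $\Phi_{c,r}$ is a contraction with ratio $(2/3)^{1/3}$, so that $r$ is corecursive;*
2. *$r$ embeds in no ranking domain.*

*If $F$ is finitary, then $C$ is finite and $R$ is finite-dimensional.*

The proof is in Appendix A. A failed weak pullback gives two elements of $FR$ that are at distance at least $3/2$, although they are assembled from candidate sets of diameter $1$. A monotone extension must count the values of both as candidates. The gain of $3/2$ pays for three contracting steps, after which the candidate sets reproduce themselves.

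**Remark IV.5.** Finitary functors that preserve inverse images have separating sets of monotone predicate liftings [11], [12]. So Prop. IV.4 is not caused by a shortage of monotone modalities.

## V. Corecursive Algebras for Arbitrary Set Functors

In this section nothing is assumed about $F$.

### A. Corecursiveness by the Final Sequence

The following relation records which values are compatible with a behavior known up to depth $\mathfrak a$.

**Definition V.1** ($N_{\mathfrak a}$). For $r\colon FR\to R$, define $N_{\mathfrak a}\subseteq F^{\mathfrak a}1\times R$ by
$$N_{\mathfrak a+1}=\{(t,r(u))\mid(t,u)\in\overline FN_{\mathfrak a}\},$$
and by $N_{\mathfrak a}(t)=\bigcap_{\mathfrak b<\mathfrak a}N_{\mathfrak b}(p^{\mathfrak a}_{\mathfrak b}(t))$ if $\mathfrak a$ is zero or a limit.

**Theorem V.2.** *An algebra $r$ is corecursive if and only if some $N_{\mathfrak a}$ is the graph of a function $n\colon F^{\mathfrak a}1\to R$. In that case:*

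1. *$n$ is an algebra homomorphism, and $(\!|c|\!)_r=n\circ c_{\mathfrak a}$ for every $c$;*
2. *$N_{\mathfrak b}$ is a partial function already for some $\mathfrak b$ with $|\mathfrak b|\le2^{|R|}$.*

The proof is in Appendix B. In this sense the proposal of [1] to draw corecursive algebras from final sequences loses nothing: whatever a corecursive algebra computes, some stage $F^{\mathfrak a}1$ computes too.

**Example V.3.** It is shown in [1] that no fixed ordinal gives a complete ranking domain for games. By Thm. V.2, the solutions in no corecursive $F_{\mathsf g}$-algebra, ordered or not, determine the winner.

Indeed, given $\mathfrak a$, let $X=\{x_{\mathfrak b}\mid\mathfrak b\le\mathfrak a\}\cup\{y\}$, with $c(x_{\mathfrak b})=(\{\{x_{\mathfrak b'}\mid\mathfrak b'<\mathfrak b\}\},0)$ and $c(y)=(\{X\},0)$. The demonic player eventually gets stuck from $x_{\mathfrak a}$, but can stay at $y$ forever. Induction on $\mathfrak b$ shows that $c_{\mathfrak b}(x_{\mathfrak b'})=c_{\mathfrak b}(y)$ whenever $\mathfrak b\le\mathfrak b'\le\mathfrak a$. So $c_{\mathfrak a}$ identifies $x_{\mathfrak a}$ with $y$.

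### B. Testing Corecursiveness on Small Coalgebras

Corecursiveness quantifies over a proper class of coalgebras. For accessible functors this class can be cut down to a size that depends on the functor (cf. [3, §2]). The next bound depends only on the carrier.

**Theorem V.4.** *Let $R$ be infinite. An algebra $r\colon FR\to R$ is corecursive if and only if every coalgebra with at most $2^{|R|}$ states has exactly one solution in it.*

**Proposition V.5.** *For every infinite cardinal $\lambda$ there is a polynomial functor with a non-corecursive algebra on the set $2^{<\lambda}$ of binary sequences of length less than $\lambda$, in which every coalgebra with fewer than $2^\lambda$ states has exactly one solution.*

Both proofs are in Appendix C. Taking $\lambda=\aleph_0$ shows that Thm. V.4 is optimal for countable carriers. Under the generalized continuum hypothesis $|2^{<\lambda}|=\lambda$, so it is optimal for every infinite size. By Lem. III.4, it is only the existence of solutions that requires such large tests.

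## VI. Conclusions and Future Work

Corecursive algebras were brought into liveness checking in [1] as a tool. We have shown that, for set functors preserving weak pullbacks, every corecursive algebra in turn arises inside a complete ranking domain. Among functors preserving intersections, and allowing state labels, no other functors have this property.

Three questions remain open.

- Does Thm. IV.1 hold when only finite intersections are preserved? The proof of Prop. IV.3 needs no more than that, but the proof of Prop. IV.4 uses supports.
- Can the bound $2^{|R|}$ in Thm. V.2 be lowered to $|R|$ for infinite $R$?
- Is Thm. V.4 optimal for all uncountable carriers in ZFC alone?

## References

[1] N. Urabe, M. Hara and I. Hasuo, "Categorical liveness checking by corecursive algebras," in *Proc. LICS*, 2017.

[2] V. Capretta, T. Uustalu and V. Vene, "Corecursive algebras: A study of general structured corecursion," in *Proc. SBMF*, LNCS 5902, 2009.

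[3] J. Adámek, M. Haddadi and S. Milius, "Corecursive algebras, corecursive monads and Bloom monads," *Log. Methods Comput. Sci.*, vol. 10(3:19), 2014.

[4] V. Noquez and L. S. Moss, "Nested radicals and corecursive algebras," arXiv:2612.14054, 2026.

[5] P. Taylor, *Practical Foundations of Mathematics*. Cambridge University Press, 1999.

[6] J. Adámek, S. Milius and L. S. Moss, "On well-founded and recursive coalgebras," in *Proc. FoSSaCS*, 2020.

[7] C. Bessaga, "On the converse of the Banach 'fixed-point principle'," *Colloq. Math.*, vol. 7, 1959.

[8] M. Barr, "Relational algebras," in *Reports of the Midwest Category Seminar IV*, LNM 137, 1970.

[9] V. Trnková, "On descriptive classification of set-functors I," *Comment. Math. Univ. Carolin.*, vol. 12, 1971.

[10] P. Aczel and N. Mendler, "A final coalgebra theorem," in *Proc. CTCS*, LNCS 389, 1989.

[11] J. Marti and Y. Venema, "Lax extensions of coalgebra functors and their logic," *J. Comput. Syst. Sci.*, vol. 81, 2015.

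[12] S. Goncharov, D. Hofmann, P. Nora, L. Schröder and P. Wild, "Identity-preserving lax extensions and where to find them," in *Proc. STACS*, 2025.

## Appendix

### A. Proof of Prop. IV.4

Choose $f_i\colon A_i\to Z$ and $u_i\in FA_i$ ($i=0,1$) such that
$$Ff_0(u_0)=Ff_1(u_1),\qquad(u_0,u_1)\notin\overline FK,$$
where $K=\{(a,b)\mid f_0(a)=f_1(b)\}$. By shrinking the sets we may assume $A_i=\operatorname{supp}u_i$ and $Z=f_0[A_0]=f_1[A_1]$. These sets are finite if $F$ is finitary. They are nonempty, since otherwise $u_0=u_1\in F\emptyset$ would itself be a witness. Below, $a$ ranges over $A_0$ and $b$ over $A_1$.

*The carrier.* Let $\gamma=(2/3)^{1/3}$ and
$$R=[0,1]^{A_0}\times[-1,1]^{A_1}\times[0,2]^Z,$$
with the supremum norm. Write $1_j$ for the indicator vector of a coordinate $j$, and $\mathbf 1$ for an all-ones vector. Put $\theta_b=2\cdot1_b-\mathbf 1\in[-1,1]^{A_1}$. Define $g_i\colon A_i\to R$ by
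$$g_0(a)=\gamma^2\,(1_a,\ 0,\ 2\cdot1_{f_0(a)}),\qquad g_1(b)=\gamma^2\,(0,\ \theta_b,\ 2\cdot1_{f_1(b)}),$$
and let $v_i=Fg_i(u_i)\in FR$.

A *step of length* $\varepsilon$ is a pair in $\overline F\{(y,y')\in R^2\mid\|y-y'\|\le\varepsilon\}$. For $v,v'\in FR$, let $D(v,v')\in[0,\infty]$ be the infimum of the total lengths of nonempty finite chains of steps from $v$ to $v'$. Then $D$ is symmetric and satisfies the triangle inequality.

**Sublemma A.1.** $D(v_0,v_1)\ge\frac32\gamma^2$.

*Proof.* Measure all distances in units of $\gamma^2$. Then:

- distinct points $g_0(a)$ are at distance at least $1$;
- distinct points $g_1(b)$ are at distance at least $2$;
- $g_0(a)$ and $g_1(b)$ are at distance at least $2$ unless $(a,b)\in K$.

So we can choose $n_0\colon R\to A_0$ that sends the open ball of radius $\frac12$ around $g_0(a)$ to $a$. Likewise we choose $n_1\colon R\to A_1$ that sends the open ball of radius $1$ around $g_1(b)$ to $b$.

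Suppose $v_0=v^0,v^1,\dots,v^k=v_1$ is a chain of total length less than $\frac32$. Let $w^i$ witness its $i$-th step. Let $\rho_i$ be the length of the first $i$ steps, and $\rho'_i$ the length of the remaining ones.

The projections of $\operatorname{supp}w^i$ are $\operatorname{supp}v^{i-1}$ and $\operatorname{supp}v^i$. By induction, each point of $\operatorname{supp}v^i$ is therefore within $\rho_i$ of some $g_0(a)$, and within $\rho'_i$ of some $g_1(b)$.

If $\rho_i<\frac12$, the two entries of any pair in $\operatorname{supp}w^i$ lie in the same ball around some $g_0(a)$. Hence $Fn_0(v^{i-1})=Fn_0(v^i)$. Since $Fn_0(v^0)=u_0$, we obtain
$$\rho_i<\tfrac12\implies Fn_0(v^i)=u_0.$$
Arguing from the other end, $\rho'_i<1$ implies $Fn_1(v^i)=u_1$.

Let $i$ be least with $\rho_i\ge\frac12$, or let $i=k$ if there is no such index. Then $\rho_{i-1}<\frac12$ and $\rho'_i<1$. For $(y,y')\in\operatorname{supp}w^i$, the distance between $g_0(n_0(y))$ and $g_1(n_1(y'))$ is at most the total length of the chain. Thus $(n_0(y),n_1(y'))\in K$. It follows that $F(n_0\times n_1)(w^i)$ witnesses $(u_0,u_1)\in\overline FK$, a contradiction. ∎

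*The algebra.* Let $C=\{*\}+A_0+A_1$. For $v\in FR$, let $m(v)\in[0,1]^{A_0}$ be the coordinatewise supremum of the first components of the points in $\operatorname{supp}v$, with $\sup\emptyset=0$. Define $r\colon FR\times C\to R$ by
$$\begin{aligned}
r(v,*)&=\big(\min\{1,\gamma D(v,v_1)\}\cdot\mathbf 1,\ 0,\ 0\big),\\
r(v,a)&=\big(\gamma\,m(v)_a\cdot1_a,\ 0,\ 0\big),\\
r(v,b)&=\gamma\,\big(m(v),\ (\gamma-\|m(v)\|)\,\theta_b,\ 2\gamma\cdot1_{f_1(b)}\big).
\end{aligned}$$

Let $h,h'\colon X\to R$ be at uniform distance $\varepsilon$, and let $v\in FX$. By (L3), $D(Fh(v),Fh'(v))\le\varepsilon$. Since $\operatorname{supp}Fh(v)=h[\operatorname{supp}v]$, we also have $\|m(Fh(v))-m(Fh'(v))\|\le\varepsilon$. So every $\Phi_{c,r}$ is a $\gamma$-contraction of the nonempty complete metric space $R^X$. This proves item 1.

*The obstruction.* Regard $FA_i$ as a subset of $FC$, and define $c\colon C\to FC\times C$ by
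$$c(*)=(u_1,*),\qquad c(b)=(u_0,b),\qquad c(a)=(F\mathrm{const}_*(u_0),a).$$
The supports of these transitions are $A_1$, $A_0$ and $\{*\}$, respectively. Put
$$\begin{aligned}
S(*)&=\{0,\ (\mathbf 1,0,0)\},\\
S(a)&=\{0,\ (\gamma1_a,0,0)\},\\
S(b)&=\{g_1(b)\}\cup\{g_0(a)\mid(a,b)\in K\}.
\end{aligned}$$
We claim that $S$ is self-supporting. Let $\ell$ be a monotone extension of $r$ on a complete lattice $L$, and let $s=\bigsqcup S$. We must show that each element of $S(x)$ is below $\Phi_{c,\ell}(s)(x)$.

This holds for any element of the form $\Phi_{c,r}(h)(x)$, where $h$ selects an element of $S(y)$ at each state $y$, because $h\sqsubseteq s$. All elements but one have this form.

- The two elements of $S(a)$ arise from the two choices of $h(*)$.
- The element $g_1(b)\in S(b)$ arises when $h$ is $0$ on $A_0$.
- The element $g_0(a)\in S(b)$ arises when $h(a)=(\gamma1_a,0,0)$ and $h$ is $0$ on the rest of $A_0$.
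- The element $0=r(v_1,*)\in S(*)$ arises when $h=g_1$ on $A_1$.

The remaining element is $(\mathbf 1,0,0)\in S(*)$. It equals $r(v_0,*)$, because $\gamma D(v_0,v_1)\ge\frac32\gamma^3=1$ by Sublem. A.1. Define $j\colon Z\to L$ by $j(z)=\bigsqcup\{g_0(a)\mid f_0(a)=z\}$. Then $g_0\sqsubseteq j\circ f_0$ and $j\circ f_1\sqsubseteq s|_{A_1}$. Therefore
$$r(v_0,*)\sqsubseteq\ell\big(Fj(Ff_0(u_0)),*\big)=\ell\big(Fj(Ff_1(u_1)),*\big)\sqsubseteq\Phi_{c,\ell}(s)(*).$$
This proves the claim. Item 2 follows from Lem. IV.2, applied to the functor $F(-)\times C$. ∎

### B. Proof of Thm. V.2

**Lemma A.2.** *For every algebra $r$:*

1. *$N_{\mathfrak a}(t)\subseteq N_{\mathfrak b}(p^{\mathfrak a}_{\mathfrak b}(t))$ whenever $\mathfrak b\le\mathfrak a$;*
2. *if $h$ is a solution of $c$, then $h(x)\in N_{\mathfrak a}(c_{\mathfrak a}(x))$ for all $x$ and $\mathfrak a$.*

*Proof.* For item 1 we use induction on $\mathfrak a$, with an inner induction on $\mathfrak b$. If $\mathfrak a$ is zero or a limit, the claim holds by definition. If $\mathfrak b$ is zero or a limit, it follows from the inner hypothesis. If both are successors, it follows from the outer hypothesis and (L1).

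Item 2 is proved by induction on $\mathfrak a$, using (L3) at successors. ∎

*Proof (Thm. V.2).* Suppose $N_{\mathfrak a}$ is the graph of $n$. By (L2), $N_{\mathfrak a+1}$ is the graph of $r\circ Fn$. Lem. A.2.1 then gives $r\circ Fn=n\circ p^{\mathfrak a+1}_{\mathfrak a}$. So $n$ is a homomorphism, and $n\circ c_{\mathfrak a}$ is a solution of $c$. It is the only one by Lem. A.2.2.

Conversely, let $r$ be corecursive.

*Some $N_{\mathfrak b}$ is a partial function.* Let $Y_{\mathfrak a}$ be the set of those $U\subseteq R$ that are contained in $N_{\mathfrak a}(t)$ for some $t$. By Lem. A.2.1, the $Y_{\mathfrak a}$ form a decreasing sequence of subsets of $\mathcal PR$. Hence $Y_{\mathfrak b}=Y_{\mathfrak b+1}$ for some $\mathfrak b$ with $|\mathfrak b|\le2^{|R|}$. Write $Y=Y_{\mathfrak b}$, let $\nu\colon F^{\mathfrak b}1\to Y$ be the function $t\mapsto N_{\mathfrak b}(t)$, and put
$$M=\{(U,a)\mid a\in U\in Y\}.$$

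For $U\in Y$ choose $t_U\in F^{\mathfrak b+1}1$ with $U\subseteq N_{\mathfrak b+1}(t_U)$. Then $d(U)=F\nu(t_U)$ defines a coalgebra on $Y$.

For $(U,a)\in M$ there is $u$ with $r(u)=a$ and $(t_U,u)\in\overline FN_{\mathfrak b}$. By (L1), $(d(U),u)\in\overline FM$. Choosing a witness of this pair for each $(U,a)$ makes $M$ a coalgebra. Its first projection is a coalgebra homomorphism to $d$, and its second projection is a solution in $r$. The function $(\!|d|\!)_r\circ\pi_1$ is a solution too. Hence $a=(\!|d|\!)_r(U)$ whenever $a\in U\in Y$, and each $N_{\mathfrak b}(t)$ has at most one element.

*Some later $N_{\mathfrak a}$ is total.* Fix an ordinal $\mathfrak c$. The images of the maps $p^{\mathfrak a}_{\mathfrak c}$ decrease with $\mathfrak a$. So there are a set $I_{\mathfrak c}$ and an ordinal $\mathfrak c^*\ge\mathfrak c$ such that the image is $I_{\mathfrak c}$ for all $\mathfrak a\ge\mathfrak c^*$.

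We show that $N_{\mathfrak c}(t)\ne\emptyset$ for $t\in I_{\mathfrak c}$. Let $p\colon F^{\mathfrak c^*}1\to I_{\mathfrak c}$ be the corestriction of $p^{\mathfrak c^*}_{\mathfrak c}$. For $t\in I_{\mathfrak c}$ choose a preimage $t'\in F^{\mathfrak c^*+1}1$, and put $k(t)=Fp(t')$. Then $k$ is a coalgebra on $I_{\mathfrak c}$, and the inclusion $I_{\mathfrak c}\to F^{\mathfrak c}1$ is a solution of $k$ in the corecursive algebra $p^{\mathfrak c+1}_{\mathfrak c}$. So the inclusion equals $k_{\mathfrak c}$, and Lem. A.2.2 gives $(\!|k|\!)_r(t)\in N_{\mathfrak c}(t)$.

Now choose a limit ordinal $\mathfrak a>\mathfrak b$ that is closed under $\mathfrak c\mapsto\mathfrak c^*$, and let $t\in F^{\mathfrak a}1$. For every $\mathfrak c<\mathfrak a$ we have $p^{\mathfrak a}_{\mathfrak c}(t)\in I_{\mathfrak c}$. The sets $N_{\mathfrak c}(p^{\mathfrak a}_{\mathfrak c}(t))$ are therefore nonempty. They decrease with $\mathfrak c$, and are singletons from $\mathfrak b$ on. So their intersection $N_{\mathfrak a}(t)$ is a singleton. ∎

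### C. Proofs of Thm. V.4 and Prop. V.5

*Proof (Thm. V.4).* Only the "if" direction needs proof. By Lem. III.4, $r$ is semi-corecursive and $E_{\mathfrak d}\subseteq\Delta$. It remains to solve an arbitrary coalgebra $c\colon X\to FX$.

Call $h\colon X\to R$ a *selection* of $P\colon X\to\mathcal PR$ if $h(x)\in P(x)$ for all $x$. Define
$$P_{\mathfrak a}(x)=\bigcap_{\mathfrak b<\mathfrak a}\{\Phi_{c,r}(h)(x)\mid h\text{ is a selection of }P_{\mathfrak b}\}.$$
By (L3) and induction, $P_{\mathfrak a}(x)\times P_{\mathfrak a}(x)\subseteq E_{\mathfrak a}$. So $P_{\mathfrak d}(x)$ has at most one element.

Let $t(x)=(P_{\mathfrak a}(x))_{\mathfrak a\le\mathfrak d}$, and let $Y$ be the image of $t$. Since $|\mathfrak d|\le|R|$, we have $|Y|\le2^{|R|}$. Choose a section $s$ of $t\colon X\to Y$. By assumption, the coalgebra $Ft\circ c\circ s$ on $Y$ has a solution $g$. Then $h=g\circ t$ satisfies
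$$h(x)=\Phi_{c,r}(h)(s(t(x))).\tag{6}$$

We show by induction that $h$ is a selection of $P_{\mathfrak a}$ for each $\mathfrak a\le\mathfrak d$. If it is a selection of $P_{\mathfrak b}$ for all $\mathfrak b<\mathfrak a$, then (6) gives $h(x)\in P_{\mathfrak a}(s(t(x)))$. This set equals $P_{\mathfrak a}(x)$, because $t(s(t(x)))=t(x)$.

It follows that both $h(x)$ and $\Phi_{c,r}(h)(x)$ lie in $P_{\mathfrak d}(x)$. They are therefore equal, and $h$ is a solution of $c$. ∎

*Proof (Prop. V.5).* Let $C=2^\lambda$, $FX=C\times X^C$ and $R=2^{<\lambda}$. Write $y\wedge i$ for the length of the longest common prefix of sequences $y$ and $i$. Define $r(z,(y_i)_{i\in C})$ to be the prefix of $z$ of length $\big(\min_{i\in C}(y_i\wedge i)\big)+1$. This length is below $\lambda$.

Write a coalgebra as $c(x)=(o(x),(x\cdot i)_{i\in C})$. A solution assigns to $x$ a prefix of $o(x)$, say of length $n(x)$. Thus solutions correspond to functions $n\colon X\to\lambda$ such that
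$$n(x)=\Big(\min_{i\in C}\min\{n(x\cdot i),\ o(x\cdot i)\wedge i\}\Big)+1.\tag{7}$$

Allow the value $\lambda$ as well, and truncate the successor at $\lambda$. Then (7) has a solution by the Knaster–Tarski theorem. It has only one, since induction on $\mathfrak a\le\lambda$ shows that any two solutions satisfy $\min\{n,\mathfrak a\}=\min\{n',\mathfrak a\}$.

If $|X|<2^\lambda$, then for each $x$ the map $i\mapsto o(x\cdot i)$ is not the identity of $C$. Hence $n(x)<\lambda$, and $c$ has exactly one solution in $r$.

On the other hand, take $X=C$, $o=\mathrm{id}$ and $x\cdot i=i$. The only solution of the truncated equation is then the constant $\lambda$. This coalgebra has no solution in $r$. ∎
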